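\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{Thm-main}{Theorem~\ref{thm:main}}
\newtheorem*{Cor-circuits}{Corollary~\ref{cor:circuits}}
\newtheorem*{Thm-upper}{Theorem~\ref{thm:upper}}
\newtheorem*{Thm-tight}{Theorem~\ref{thm:tight}}

\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}
\newcommand\qip[2]{\langle #1 | #2 \rangle}
\newcommand\tn{\mathsf{TN}}
\newcommand\ent{\mathsf{Ent}}
\newcommand\qcomm{\mathsf{QComm}}
\newcommand\mcE{\mathcal{E}}
\newcommand\mcS{\mathcal{S}}
\newcommand\av{\mathbb{E}}

\begin{document}

\title{Measurement and Feedback Cannot Generate Every PEPS\\ from Bounded Entanglement per Bond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

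\begin{abstract}
\small
A pure state is a tensor network on a graph exactly when it can be generated, with nonzero probability, from EPR pairs placed on the edges. On complete graphs and on trees, generating it with certainty costs at most twice as much. We show that on the square grid the loss is unbounded, and we determine its worst case up to a $\log\log n$ factor.
\begin{enumerate}
\item For infinitely many $n$ we construct an $n$-qubit projected entangled pair state (PEPS), with bond dimension $2$ and site-dependent tensors, whose generation needs $\Omega(n\log n/\log\log n)$ nearest-neighbor EPR pairs. This holds with unlimited local operations and classical communication, for fidelity as low as $2^{-n^{1/4}}$, and per copy when many copies are generated.
\item It follows that nearest-neighbor circuits with arbitrary measurements and feedback need depth $\Omega(\log n/\log\log n)$ for this state. Isometric tensor networks on the same grid need bond dimension $n^{\Omega(1/\log\log n)}$ to approximate it.
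\item On every connected $k$-vertex graph, total quantum communication exceeds the tensor network cost by at most a factor $O(\log k)$. For exact generation without free classical communication, a second PEPS of bond dimension $2$ attains this factor.
\end{enumerate}
\end{abstract}

\section{Introduction}

For two parties, describing a pure state and generating it have the same price, the logarithm of its Schmidt rank. Jain, Wei, Yao and Zhang \cite{JWYZ14} showed that this nearly persists for $k$ parties when every pair can communicate. If $\mathsf M$ is the sum of $\lceil\log \mathrm{rank}\rceil$ over the one-party marginals, then the number of qubits that must be exchanged lies between $\mathsf M/2$ and $\mathsf M$. Their lower bound only counts ranks, so it also applies to the total size of the bonds in any tensor network for the state. On the complete graph, therefore, every tensor network can be turned into a protocol at the loss of a factor $2$. Yamasaki, Soeda and Murao \cite{YSM17} showed that on trees the Schmidt ranks give the cost exactly.

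The most important remaining graph is the square grid, where tensor network states are called PEPS \cite{VC04}. A PEPS is obtained from entangled pairs on the bonds by post-selected local measurements. Much work has gone into removing the post-selection, either by making the tensors isometric \cite{ZP20} or by correcting the outcomes through classical feedback \cite{PSC21,SV24,ZGS24}. These methods succeed on special families. Does a bounded amount of entanglement per bond suffice for \emph{every} PEPS of bounded bond dimension?

The known obstacles do not decide this. Hardness results based on post-selection \cite{SWVC07,MT24} are conditional, and do not restrict parties with unlimited computing power. Counting shows that some area-law states are not PEPS \cite{GE16}, but protocols have at least as many parameters as PEPS. Entanglement across a cut cannot help, since PEPS obey the area law. For GHZ states on a cycle, post-selection asymptotically saves a factor close to $2$ \cite{VC17,SE26}. To our knowledge, no unbounded saving was known when classical communication is free. We show that the answer to the question is no, and that the saving can be almost logarithmic.

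\subsection{Entanglement complexity on a network}\label{intro:ent}

Let $G=(V,E)$ be a connected graph with one player at each vertex. An \emph{allocation} assigns an integer $c_e\ge0$ to each edge, and its \emph{cost} is $\sum_e c_e$.

\begin{Def}
$\tn_G(\ket\psi)$ is the least cost of an allocation such that $\ket\psi$ is a tensor network on $G$ with bond dimensions $2^{c_e}$.
\end{Def}

A quantum operation is \emph{separable} if its Kraus operators are tensor products over the players. Every protocol of local operations and classical communication (LOCC) is separable, however many rounds it has.

\begin{Def}
The entanglement complexity $\ent^f_G(\ket\psi)$ is the least cost of an allocation such that some separable operation turns $c_e$ EPR pairs on each edge $e$ into a state of fidelity at least $f$ with $\ket\psi$.
\end{Def}

A PEPS of bond dimension $2$ on $n$ sites has $\tn_G\le 2n$. Our main result is the following.

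\begin{Thm}\label{thm:main}
For infinitely many $n$ there is an $n$-qubit PEPS $\ket{\Psi_n}$ of bond dimension $2$ on the $\sqrt n\times\sqrt n$ grid $G$ such that, for all $r\ge1$ and $f\ge 2^{-rn^{1/4}}$,
\[
\ent^f_G\big(\ket{\Psi_n}^{\otimes r}\big)=\Omega\Big(\frac{r\,n\log n}{\log\log n}\Big).
\]
\end{Thm}

An \emph{adaptive circuit of depth $d$} starts from a product state and has $d$ layers, each with at most one two-qubit gate per edge. Ancillas are free, and arbitrary LOCC may be performed before and after every layer. A tensor network is \emph{isometric} if, for some acyclic orientation of the edges, each tensor is an isometry from its incoming bonds to its other indices.

\begin{Cor}\label{cor:circuits}
On the grid of Theorem~\ref{thm:main}, reaching fidelity $1/2$ with $\ket{\Psi_n}$ requires adaptive circuits of depth $\Omega(\log n/\log\log n)$, and isometric tensor networks of bond dimension $n^{\Omega(1/\log\log n)}$. The same holds for an injective PEPS of bond dimension $2$ with four qubits per site.
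\end{Cor}

Injective PEPS are unique ground states of frustration-free nearest-neighbor Hamiltonians \cite{PVCW08}. Our tensors depend on the site, and we claim no spectral gap.

The state $\ket{\Psi_n}$ is a product of GHZ states arranged on many length scales. Each scale alone needs about one wire per row. In a tensor network all scales can share one wire, which carries a checksum. Such a network is fragile, because opening a few bonds releases a huge number of configurations. A typical Kraus operator cannot be this fragile, since the operation must still preserve trace when some EPR pairs are replaced by noise. For networks that are stable in this sense, we remove the scales one at a time and show that each removal lowers the logarithm of the rank by a constant per row.

Several ingredients have precedents. The checksum uses Behrend's convexity argument \cite{Beh46}, which Alon, Efremenko and Sudakov \cite{AES17} applied to equality testing in networks; see also \cite{VC17}. Evaluating a separable measurement on noise is familiar from local state discrimination \cite{HMM+06}. Costs that add over scales although no single cut is overloaded occur in priority encoding \cite{ABE+96}.

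\subsection{Quantum communication complexity on a network}\label{intro:comm}

Next we restrict the communication model of \cite{JWYZ14} to a graph.

\begin{Def}
$\qcomm_G(\ket\psi)$ is the least number of qubits sent along edges of $G$ in a protocol that generates $\ket\psi$ exactly. The players initially share nothing, the sequence of transmissions is fixed in advance, and there is no other communication.
\end{Def}

Combining the protocol for trees with a standard metric embedding shows that Theorem~\ref{thm:main} is optimal up to the factor $\log\log n$.

\begin{Thm}\label{thm:upper}
For every connected graph $G$ on $k\ge2$ vertices and every pure state $\ket\psi$,
\[
\tn_G(\ket\psi)\le\ent^1_G(\ket\psi)\le\qcomm_G(\ket\psi)\le O(\log k)\,\tn_G(\ket\psi).
\]
\end{Thm}

For communication complexity the bound is attained.

\begin{Thm}\label{thm:tight}
For infinitely many $n$ there is an $n$-qubit PEPS $\ket{\Phi_n}$ of bond dimension $2$ on the $\sqrt n\times\sqrt n$ grid $G$ with $\qcomm_G(\ket{\Phi_n}^{\otimes r})=\Theta(r\,n\log n)$ for all $r\ge1$.
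\end{Thm}

The proof sums conditional mutual information over all length scales. The closest classical result is a recent $\Omega(\sqrt{\log k})$ gap between the cut bound and the coding capacity of networks with $k$ source--sink pairs \cite{Gap27}. It remains open whether the factor $\log\log n$ in Theorem~\ref{thm:main} can be removed.

\section{Preliminaries}

Logarithms are to base $2$, and all implied constants are absolute. For a set $B$ of vertices, $c(\partial B)$ is the sum of $c_e$ over the edges leaving $B$.

\begin{trivlist}
\item{\bf Tensor networks}. A tensor network $N$ has a tensor at each vertex, with one bond index per incident edge and possibly a physical index. Contracting all bonds gives a vector $\ket N$, and $N$ represents the state proportional to it. For $B\subseteq V$, let $T_B$ be the contraction of the tensors in $B$, with the bonds leaving $B$ kept open, and put $T_\emptyset=1$. We write $\|\cdot\|$ for the Frobenius norm. Fixing an index does not increase it. By Cauchy--Schwarz, contracting two tensors along their common indices gives a tensor whose norm is at most the product of their norms. A PEPS is \emph{injective} if each tensor is injective as a map from its bonds to its physical index.

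\item{\bf Quantum information}. The fidelity of $\rho$ with $\ket\psi$ is $\sqrt{\bra\psi\rho\ket\psi}$. We write $S$ for von Neumann entropy and $I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$. By strong subadditivity, $I(A:C|B)\ge0$. For a qubit $q$, the conditional entropy $S(q|R)=S(qR)-S(R)$ lies in $[-1,1]$ and does not increase when $R$ grows.

\item{\bf Tree embeddings}. We use the theorem of Fakcharoenphol, Rao and Talwar, with Steiner points removed as in Gupta's work.
\begin{Fact}[\cite{FRT04,Gup01}]\label{fact:frt}
For every connected graph $G=(V,E)$ on $k\ge2$ vertices and every allocation, there is a tree $T$ on $V$, not necessarily a subgraph of $G$, with the following property. If each tree edge $uv$ has length $d_G(u,v)$, then $\sum_{uv\in E}c_{uv}\,d_T(u,v)\le O(\log k)\sum_e c_e$.
\end{Fact}
\end{trivlist}

\section{Tensor Networks for Two Multipartite States}\label{sec:states}

We first define two states on a coarse grid with sites $(x,y)\in\{0,\dots,L-1\}^2$, where $L=2^t$. Each is given by a family of disjoint sets of sites, called \emph{classes}. A site in a class holds a \emph{word} of $t$ qubits, and other sites hold nothing. The state is the tensor product, over the classes, of the GHZ states $2^{-t/2}\sum_b\ket b\cdots\ket b$.

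\subsection*{The state $\ket\psi$.}
Let $m$ be a sufficiently large power of two, and put
\[
h_j=m^{3(m+j)}\quad(j\ge0),\qquad s_j=m\,h_{j-1}=h_j/m^2\quad(j\ge1),\qquad L=m\,h_m=m^{6m+1}.
\]
For $1\le j\le m$, column $x$ has \emph{level $j$} if $x\equiv s_j/2\pmod{s_j}$. No column has two levels. Row $y$ is \emph{$j$-active} if $\lfloor y/h_{j-1}\rfloor$ is even. This depends only on $y\bmod h_j$, and holds for $h_j/2$ residues. For each such residue $a$, the sites in level-$j$ columns with $y\equiv a\pmod{h_j}$ form a class of level $j$.

If such a site lies in row $y$, we call $y+h_{j-1}$ its \emph{partner row}. This row is inside the grid and is not $j$-active.

\subsection*{The state $\ket\phi$.}
Here $t$ is any large integer. For $0\le j<t$ and $0\le a<2^j$, the sites with
\[
x\equiv a,\qquad y\equiv a+2^j\pmod{2^{j+1}}
\]
form a class of level $j$. These classes are disjoint, because $2^j$ is the largest power of two dividing $y-x$.

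\subsection*{Checksums.}
Assign an integer $z_v\in[0,2^t)$ to every site $v$ that lies in a class, and an integer $b_\Gamma\in[0,2^t)$ to every class $\Gamma$. Let $\theta(z)=(z,z^2)$, with both coordinates taken modulo $2^{4t}$. For $v\in\Gamma$ put $d_v=\theta(z_v)-\theta(b_\Gamma)$.

\begin{Lem}\label{lem:check}
In each of the following cases, the stated checks hold if and only if $z_v=b_\Gamma$ for all $\Gamma$ and all $v\in\Gamma$.
\begin{enumerate}
\item For $\ket\psi$: for every row, the sum of $d_v$ over the sites in that row equals the sum of $d_v$ over the sites having it as partner row.
\item For $\ket\phi$: the $d_v$ sum to zero along every row and every column.
\end{enumerate}
\end{Lem}
\begin{proof}
If all $z_v=b_\Gamma$, then all $d_v=0$ and the checks hold. For the converse, first suppose that $\sum_{v\in\Gamma}d_v=0$ for a class $\Gamma$. Then
\[
\sum_{v\in\Gamma}(z_v-b_\Gamma)^2=\sum_{v\in\Gamma}(z_v^2-b_\Gamma^2)-2b_\Gamma\sum_{v\in\Gamma}(z_v-b_\Gamma)\equiv0\pmod{2^{4t}}.
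\]
The left side is less than $L^22^{2t}=2^{4t}$, so $z_v=b_\Gamma$ throughout $\Gamma$. We now use induction on the level. Assume that $d_v=0$ at all levels below $j$, and let $\Gamma$ be the level-$j$ class with residue $a$. It suffices to show $\sum_{v\in\Gamma}d_v=0$.

For $\ket\psi$, add the checks of all rows $y\equiv a\pmod{h_j}$. A site of level $i>j$ appears on both sides or on neither, since $h_j$ divides $h_{i-1}$. The chosen rows are $j$-active, so none is the partner row of a level-$j$ site. Only the sum over $\Gamma$ remains.

For $\ket\phi$, add the columns $x\equiv a$ and subtract the rows $y\equiv a\pmod{2^{j+1}}$. Sites of level $i>j$ have $x\equiv y\pmod{2^{j+1}}$ and cancel. No level-$j$ site lies in a subtracted row. Again only the sum over $\Gamma$ remains.
\end{proof}

The second case is related to the $0/1$ matrices that are determined by their row and column sums \cite{Rys57}. We now turn the checks into tensor networks.

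\begin{Lem}\label{lem:peps}
There is a PEPS $\ket{\Psi_n}$ of bond dimension $2$ on a square grid of $n=\Theta(L^2t^2)$ qubits with the following property. Every separable or communication protocol of cost $c$ for $\ket{\Psi_n}^{\otimes r}$ yields a protocol of the same kind for $\ket\psi^{\otimes r}$ on the $L\times L$ grid, with cost at most $c/t$ and no smaller fidelity. There is likewise a PEPS $\ket{\Phi_n}$ for $\ket\phi$.
\end{Lem}
\begin{proof}
A $0/1$ tensor imposes a constraint on its indices. A network of such tensors represents the sum of the physical basis states over all satisfying assignments. We impose the checks of Lemma~\ref{lem:check}, with the $z_v$ as physical indices and the $b_\Gamma$ as free values on bonds. At first we allow $O(t)$ bits per bond.

For $\ket\psi$, an accumulator runs along each row and must be zero at both ends. Each site $v$ in a class adds $\theta(z_v)$ to it. Directly to the right of each level-$j$ column, insert $h_{j-1}$ new columns, numbered from $0$. The word $z_v$ in row $y$ travels right to new column $y\bmod h_{j-1}$, and then vertically to its partner row, where $\theta(z_v)$ is subtracted. These paths are edge-disjoint. The number of inserted columns is $\sum_j(L/s_j)h_{j-1}=L$.

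At the right end add one more column for each class $\Gamma$, at most $L$ in all, carrying $b_\Gamma$. If $\Gamma$ has level $j$, this column subtracts $(L/s_j)\theta(b_\Gamma)$ in each row of $\Gamma$ and adds it in each partner row.

For $\ket\phi$, accumulators run along the $L$ rows and the $L$ columns, and each site adds $\theta(z_v)$ to both. There are fewer than $L$ classes. Each $b_\Gamma$ has its own L-shaped wire, formed by a new column on the right and a new row on top. This wire crosses every accumulator and subtracts the appropriate multiple of $\theta(b_\Gamma)$.

In both cases the layout fits in a $3L\times3L$ grid. Each tensor checks $O(1)$ equalities, additions and multiplications of $O(t)$-bit numbers.

Next replace each tensor by a Boolean circuit on a square patch of side $O(t)$, with one bit per bond. Gates, fan-outs and wire crossings are all $0/1$ tensors of bond dimension $2$. To see that the circuit fits, interleave $O(1)$ registers across $O(t)$ columns. Then $O(1)$ rows suffice to copy or compare registers, to shift one by a position, or to add one to another under the control of a bit, with the carry and the control running along the rows. So $O(t)$ rows suffice for schoolbook multiplication. Routing a word to a side of the patch takes $O(t)$ further rows and columns.

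Every bond value is determined by the $z_v$ and $b_\Gamma$. By Lemma~\ref{lem:check}, the network represents $\ket\psi$ or $\ket\phi$, with the $t$ qubits of each word inside its patch and all other qubits set to $\ket0$.

Finally, separate adjacent patches by margins of $t$ rows and columns, through which the wires pass straight. For $1\le i\le t$, cut every margin along its $i$-th line of edges. This divides the grid into blocks containing one patch each. The $t$ sets of cut edges are disjoint, so one of them carries cost at most $c/t$. Let one player simulate each block of that division. Then merge every added column into the nearest original column on its left, merge every added row into the top original row, and discard the unused qubits. The result is the required protocol on the $L\times L$ grid.
\end{proof}

\section{Entanglement Complexity on the Square Grid}

This section proves the results of Subsection~\ref{intro:ent}. We work on the coarse grid, closed into a torus by edges with $c_e=0$. The state $\ket\psi^{\otimes r}$ has the same form as $\ket\psi$, with words of $\tau=rt$ bits. Put
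\[
H_j=\tau h_j/2 .
\]
For $j\le m$ this is the total number of bits in the words of the level-$j$ classes, one word per class. Every segment of $h_j$ consecutive sites in a level-$j$ column meets each level-$j$ class exactly once.

\subsection*{Stable tensor networks.}
A \emph{rectangle} is a product of two cyclic intervals, so there are at most $L^4$ rectangles. A family $\mcE$ of rectangles partitions the sites, two sites being in the same part if they lie in the same members of $\mcE$. Define
\[
\|N\|_\mcE=\prod_{\text{parts }B}\|T_B\|,\qquad \gamma_C=L^2\,2^{c(\partial C)} .
\]
In particular $\|N\|_\emptyset$ is the norm of $\ket N$.

\begin{Def}
A tensor network $N$ with bond dimensions $2^{c_e}$ is $\beta$-stable if its inner product with $\ket\psi^{\otimes r}$ is $1$, and $\|N\|_\mcE\le\beta\prod_{C\in\mcE}\gamma_C$ for every family $\mcE$ of rectangles.
\end{Def}

\begin{Lem}\label{lem:stable}
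If a separable operation reaches fidelity $f>0$ with $\ket\psi^{\otimes r}$ from the allocation $(c_e)$, then there is a $(2/f)$-stable tensor network.
\end{Lem}
\begin{proof}
Applying the product Kraus operator with label $\omega$ to the normalized EPR pairs gives a tensor network $N_\omega$. Its inner product $p_\omega$ with $\ket\psi^{\otimes r}$ satisfies $\sum_\omega|p_\omega|^2\ge f^2$.

Fix $\mcE$, and let $c'\le\sum_{C\in\mcE}c(\partial C)$ be the number of EPR pairs joining different parts. Replace each of these by the maximally mixed state of two qubits. This opens the corresponding bonds, and changes the normalization of each pair from $1/2$ to $1/4$. Outcome $\omega$ now has probability $2^{-c'}\|N_\omega\|_\mcE^2$. These probabilities sum to $1$, so
\[
\sum_\omega\sum_\mcE\|N_\omega\|_\mcE^2\prod_{C\in\mcE}\gamma_C^{-2}\le\sum_\mcE L^{-4|\mcE|}\le(1+L^{-4})^{L^4}<4 .
\]
Hence for some $\omega$ with $p_\omega\ne0$ the inner sum is at most $4|p_\omega|^2/f^2$. Divide one tensor of $N_\omega$ by $p_\omega$.
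\end{proof}

\subsection*{Removing one scale.}
If every site of a long matrix product must show the same string, then little rank is left for anything else.

\begin{Lem}\label{lem:chain}
Let $M^{z_1\dots z_m}=A_m^{z_m}\cdots A_1^{z_1}$ be matrices indexed by $z_i\in\{0,1\}^H$, and put $\|M\|^2=\sum_z\|M^z\|^2$. Suppose that the inner dimensions $D_1,\dots,D_{m-1}$ of the product have geometric mean at most $2^\mu$. Then for all but a fraction $m2^{-H/2}$ of the strings $b$, the matrix $M^{b\dots b}$ is within distance $2^{-(m-1)H/8}\|M\|$ of a matrix of rank at most $2^{\mu-H/4}$.
\end{Lem}
\begin{proof}
We may assume $M\ne0$. Write the map $\sum_z\ket z\otimes A_m^z$ in polar form, as a partial isometry times a positive matrix. Absorb the positive matrix into $A_{m-1}$, and repeat. This gives
\[
M^{z_1\dots z_m}=V_m^{z_m}\cdots V_2^{z_2}B^{z_1},\qquad \sum_z\|V_i^z\|^2\le D_{i-1},\qquad\sum_z\|B^z\|^2=\|M\|^2 .
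\]
By Markov's inequality, outside the stated fraction of strings we have $\|V_i^b\|^2\le D_{i-1}2^{-H/2}$ for all $i$.

Fix such a string $b$. Let $W=V_m^b\cdots V_2^b$ and $q=\lfloor2^{\mu-H/4}\rfloor+1$. The product of the $q$ largest singular values is submultiplicative, being the operator norm of the $q$-th exterior power. With the inequality of arithmetic and geometric means, this bounds the $q$-th singular value of $W$ by
\[
\prod_{i=2}^m\big(\|V_i^b\|^2/q\big)^{1/2}\le\big(2^{\mu-H/2}/q\big)^{(m-1)/2}\le2^{-(m-1)H/8}.
\]
Truncate $W$ to its $q-1$ largest singular values and multiply by $B^b$.
\end{proof}

To apply this lemma we divide the torus into tall, thin cells. Put $w_0=1$, and $w_j=ms_j=h_j/m$ for $1\le j\le m$. Fix a site $o$ as origin. The \emph{$j$-cells} are the rectangles of width $w_j$ and height $h_j$ in the tiling that has a corner at $o$. Each $j$-cell with $j\geq 1$ is a union of $(j-1)$-cells. A $j$-cell is \emph{clean} if it meets no column of level greater than $j$. Let $\lambda(C)$ be the sum of $c_e$ over the edges leaving $C$ through its top or bottom.

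We define a number $\kappa(C)$ for each clean cell, depending only on $o$ and the allocation. For a $0$-cell it is the sum of $c_e$ over the edges leaving its left side.

A clean $j$-cell $C$ with $j\ge1$ splits into \emph{stacks} of width $w_{j-1}$ and height $h_j$. Exactly $m$ stacks contain a level-$j$ column. Between these lie $m-1$ \emph{gaps}, each of $s_j/w_{j-1}-1$ stacks. A stack $\Sigma$ in a gap consists of clean $(j-1)$-cells $C'$, and we set
\[
\kappa(\Sigma)=\sum_{C'\subseteq\Sigma}\big(\kappa(C')+\lambda(C')\big).
\]
Take the minimum of $\kappa(\Sigma)$ in each gap, and let $\mu(C)$ be the average of these $m-1$ minima. Call the clean cell $C$ \emph{good} if
\begin{equation}\label{eq:good}
\lambda(C)\le H_j/8\qquad\text{and}\qquad c(\partial C)\le mH_j/32 .
\end{equation}
Set $\kappa(C)=\mu(C)-H_j/4$ if $C$ is good, and $\kappa(C)=\mu(C)$ otherwise.

\begin{Lem}\label{lem:nonneg}
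If there is a $2^{H_1/100}$-stable tensor network, then $\kappa(C)\ge0$ for every origin and every clean cell $C$.
\end{Lem}
\begin{proof}
Let $\ket{\psi_j}$ be the tensor factor of $\ket\psi^{\otimes r}$ formed by the levels greater than $j$. For $j=0,\dots,m$ we construct a network $N_j$ with one tensor per $j$-cell, whose physical indices are those of $\ket{\psi_j}$. It will satisfy three conditions.
\begin{enumerate}
\item[(a)] $\qip{\psi_j}{N_j}=1$.
\item[(b)] $\|N_j\|_\mcE\le2^{H_{j+1}/100}\prod_{C\in\mcE}\gamma_C$ for every family $\mcE$ of cells of levels greater than $j$.
\item[(c)] For every clean $j$-cell $C$ and every value of its top and bottom indices, its tensor has rank at most $2^{\kappa(C)}$ as a matrix from the left indices to the right indices.
\end{enumerate}
This proves the lemma. Indeed, if $\kappa(C)<0$, then (c) makes the tensor of $C$ zero, contradicting (a).

To obtain $N_0$, contract the stable network inside each $0$-cell. Now suppose that $N_{j-1}$ is given. Write $H=H_j$, $\beta=2^{H/100}$ and $\delta=2^{-(m-1)H/8}$. Note that $L^2\le2^{H/100}$, since $\log L\le\tau$ and $m$ is large.

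\medskip\noindent\emph{Each clean cell is a matrix product.}
Let $T_C$ be the contraction of $N_{j-1}$ inside a clean $j$-cell $C$, and fix its top and bottom indices. What remains is the product of the matrices of its stacks. The matrix of a stack $\Sigma$ in a gap is a sum, over the indices joining its cells, of tensor products of cell matrices. By (c) its rank is at most $2^{\kappa(\Sigma)}$.

Factor the minimizing stack of each gap through its rank. This puts $T_C$ in the form of Lemma~\ref{lem:chain} with $\mu=\mu(C)$, where $z_i$ lists the words in the $i$-th level-$j$ column of $C$, ordered by class. In particular each $M^z$ has rank at most $2^{\mu(C)}$.

\medskip\noindent\emph{Fixing the level-$j$ words.}
Call $b\in\{0,1\}^H$ \emph{exceptional} if Lemma~\ref{lem:chain} excludes it for some good cell and some value of the top and bottom indices. There are at most $L^2/m$ cells. By \eqref{eq:good}, the fraction of exceptional strings is at most $L^22^{H/8}2^{-H/2}\le2^{-H/4}$.

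Let $N^b$ be $N_{j-1}$ with all level-$j$ words fixed according to $b$, and let $a_b=\qip{\psi_j}{N^b}$. Conditions (a) and (b) give
\[
2^{-H/2}\sum_ba_b=1,\qquad\sum_b|a_b|^2\le\beta^2 .
\]
By Cauchy--Schwarz, exceptional strings contribute at most $2^{-H/8}\beta\le1/2$ in absolute value to the first expression. So we can fix a non-exceptional $b$ with $|a_b|\ge2^{-H/2}/2$.

\medskip\noindent\emph{Truncating the good cells.}
Contract $N^b$ inside each $j$-cell. In every good cell, apply Lemma~\ref{lem:chain} for each value of the top and bottom indices. This changes the tensor of $C$ by some $\Delta_C$ with $\|\Delta_C\|\le\delta\|T_C\|$. The resulting network $N'$ satisfies (c).

By \eqref{eq:good}, good cells have $\delta\gamma_C\le2^{-2H}$ for large $m$. Hence
\[
\eta:=\prod_{C\text{ good}}(1+\delta\gamma_C)-1\le2L^22^{-2H}.
\]
Let $\mcE$ be a family of cells of levels greater than $j$. Expand $N'$ according to the set $\mcS$ of good cells in which $\Delta_C$ is taken. The partition of $\mcE\cup\mcS$ is obtained from that of $\mcE$ by making each cell of $\mcS$ a part of its own. The contraction inequality and (b) therefore give
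\[
\|N'\|_\mcE\le\sum_\mcS\delta^{|\mcS|}\|N_{j-1}\|_{\mcE\cup\mcS}\le(1+\eta)\beta\prod_{C\in\mcE}\gamma_C\le2\beta\prod_{C\in\mcE}\gamma_C .
\]
The same expansion with $\mcE=\emptyset$, omitting the term $\mcS=\emptyset$, gives
\[
\big\|\ket{N'}-\ket{N^b}\big\|\le\eta\beta\le2^{-H}.
\]
Thus $|\qip{\psi_j}{N'}|\ge2^{-H/2}/4$. Rescale one tensor so that this inner product is $1$, and call the result $N_j$. It satisfies (a) and (c). It also satisfies (b), because $8\beta2^{H/2}\le2^H\le2^{H_{j+1}/100}$.
\end{proof}

\subsection*{Adding up the scales.}

\begin{Thm-main}[Restated]
For infinitely many $n$ there is an $n$-qubit PEPS $\ket{\Psi_n}$ of bond dimension $2$ on the $\sqrt n\times\sqrt n$ grid $G$ such that $\ent^f_G(\ket{\Psi_n}^{\otimes r})=\Omega(rn\log n/\log\log n)$ for all $r\ge1$ and $f\ge 2^{-rn^{1/4}}$.
\end{Thm-main}
\begin{proof}
Take $\ket{\Psi_n}$ from Lemma~\ref{lem:peps}. Given a protocol for $\ket{\Psi_n}^{\otimes r}$, let $(c_e)$ be the allocation of the resulting protocol on the coarse grid. We have $n^{1/4}=O(m^{3m+1/2}\sqrt t)$ and $H_1=rt\,m^{3m+3}/2$, so $2/f\le2^{H_1/100}$ for large $m$. By Lemmas~\ref{lem:stable} and~\ref{lem:nonneg}, all $\kappa(C)$ are nonnegative.

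Put $K=m/1000$, and suppose for a contradiction that $\sum_ec_e\le K\tau L^2$. Choose the origin uniformly at random, and define
\[
U_j=\frac{w_j}{\tau L^2}\sum_{\text{clean $j$-cells }C}\kappa(C)\ \ge0,\qquad
\Lambda_j=\frac{w_j}{\tau L^2}\sum_{\text{$j$-cells }C}\lambda(C).
\]
Then $U_0\le K$. A random $j$-cell is a uniformly random translate of a fixed rectangle, so
\[
\av\,\lambda(C)\le2w_jK\tau,\qquad\av\,c(\partial C)\le2h_jK\tau .
\]
In particular $\av\,\Lambda_j\le2Kw_j/h_j\le2K/m$.

For $j\ge1$, let $g_j$ be the fraction of $j$-cells that are good. The fraction that are not clean is at most $\sum_{i>j}w_j/s_i\le2/m^2$. Markov's inequality, applied to the two conditions in \eqref{eq:good}, gives
\[
\av\,g_j\ge1-\frac2{m^2}-\frac{32K}m-\frac{128K}m\ge0.8 .
\]

Now $\mu(C)$ is at most the average of $\kappa(\Sigma)$ over all stacks in the gaps of $C$. The number of these stacks is
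\[
(m-1)(s_j/w_{j-1}-1)\ge(1-1/m)^2\,w_j/w_{j-1}.
\]
Sum over the clean $j$-cells. Since $\kappa$ is nonnegative on $(j-1)$-cells and $(1-1/m)^{-2}\le1+3/m$, we obtain
\[
U_j\le(1+3/m)(U_{j-1}+\Lambda_{j-1})-g_j/8 .
\]
Whenever $\av\,U_{j-1}\le K$, it follows that
\[
\av\,U_j\le\av\,U_{j-1}+6K/m-0.1\le\av\,U_{j-1}-0.09 .
\]
By induction $\av\,U_m\le K-0.09m<0$, a contradiction.

The coarse protocol thus costs more than $mrtL^2/1000$, and the original protocol costs at least $t$ times as much. This is $\Omega(rmn)$. Finally $\log n=\Theta(m\log m)$, so $m=\Theta(\log n/\log\log n)$.
\end{proof}

\begin{Cor-circuits}[Restated]
On the grid of Theorem~\ref{thm:main}, reaching fidelity $1/2$ with $\ket{\Psi_n}$ requires adaptive circuits of depth $\Omega(\log n/\log\log n)$, and isometric tensor networks of bond dimension $n^{\Omega(1/\log\log n)}$. The same holds for an injective PEPS of bond dimension $2$ with four qubits per site.
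\end{Cor-circuits}
\begin{proof}
By teleportation, an adaptive circuit of depth $d$ is an LOCC protocol using at most $2d$ EPR pairs per edge. An isometric network of bond dimension $D$ is generated by applying its isometries in order, with $\lceil\log D\rceil$ EPR pairs per edge. Both bounds follow from Theorem~\ref{thm:main}.

For the last statement, add three qubits in state $\ket0$ at each site. Each tensor now maps a space of dimension at most $16$ into $\mathbb C^{16}$, so an arbitrarily small perturbation makes it injective. Choose the perturbation so that the normalized state moves by at most $0.1$. Fidelity $1/2$ with the new state gives fidelity at least $0.4$ with $\ket{\Psi_n}$, and Theorem~\ref{thm:main} applies again.
\end{proof}

\section{Quantum Communication Complexity on Networks}

This section proves the results of Subsection~\ref{intro:comm}.

\begin{Thm-upper}[Restated]
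For every connected graph $G$ on $k\ge2$ vertices and every pure state,
$\tn_G\le\ent^1_G\le\qcomm_G\le O(\log k)\,\tn_G$.
\end{Thm-upper}
\begin{proof}
In an exact separable protocol, any Kraus operator with nonzero output gives a tensor network for the target. This proves the first inequality, and teleportation proves the second.

For the third, apply Fact~\ref{fact:frt} to an optimal tensor network and root the tree $T$. The root prepares the whole state. Each player then sends to each child $v$ the systems belonging to the subtree $B_v$ below $v$, compressed to the support of their reduced state. This support has dimension at most $2^{c(\partial B_v)}$. Routing each message along a shortest path in $G$ costs
\[
\sum_{v}c(\partial B_v)\,d_G(v,\mathrm{parent}(v))=\sum_{uv\in E}c_{uv}\,d_T(u,v)\le O(\log k)\sum_ec_e .\qedhere
\]
\end{proof}

For the matching lower bound we return to the $L\times L$ torus, with $L=2^t$. For a site $p$ and $\ell=2^j$, let $A^j_p=p+[0,\ell)^2$. Let $B^j_p$ and $C^j_p$ be its translates by $(\ell,0)$ and $(2\ell,0)$. For a state held by the sites, define
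\[
J=\sum_{j=0}^{t-4}2^{-j}\sum_pI(A^j_p:C^j_p\,|\,B^j_p).
\]
Although $J$ involves $t-3$ scales, a single transmission affects it only by a constant.

\begin{Lem}\label{lem:cmi}
Sending one qubit between adjacent sites changes $J$ by at most $128$.
\end{Lem}
\begin{proof}
The $j$-th term of $J$ equals $2^{-j}(2S_2-S_1-S_3)$, where $S_a$ is the sum of the entropies of all rectangles of width $a\ell$ and height $\ell$. Suppose that the qubit $q$ moves from $u$ to $v$. Put $\varphi(R)=S(q|R)$, where $R$ stands for all registers in the region $R$ other than $q$. The entropy of $R$ changes by $\varphi(R)$ if $R$ contains $v$ but not $u$. It changes by $-\varphi(R)$ if $R$ contains $u$ but not $v$, and is otherwise unchanged. We bound the contribution of the first kind of rectangle by $64$; the second kind is symmetric.

For $0\le i\le t-2$, let $Q_i$ consist of the sites at $\ell_\infty$-distance less than $2^i$ from $v$, on the same side as $v$ of the line separating $u$ from $v$. Thus $Q_0=\{v\}$. The numbers $\epsilon_i=\varphi(Q_i)-\varphi(Q_{i+1})$ are nonnegative and sum to at most $2$.

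Fix $j$. Let $n_a$ be the number of $a\ell\times\ell$ rectangles containing $v$ but not $u$. It is $\ell$ if the edge $uv$ is horizontal, and $a\ell$ if it is vertical. In both cases $2n_2-n_1-n_3=0$, so we may subtract $\varphi(Q_{j+2})$ from every $\varphi(R)$. Each of these rectangles lies between $Q_0$ and $Q_{j+2}$, hence
\[
0\le\varphi(R)-\varphi(Q_{j+2})\le\sum_{i\le j+1:\ Q_{i+1}\not\subseteq R}\epsilon_i .
\]
For each $a$, at most $4\cdot2^i$ of the rectangles fail to contain $Q_{i+1}$. When $i<j$, this is because $v$ must then be at distance less than $2^{i+1}$ from a corner. When $i\ge j$, it is because $n_a\le3\cdot2^i$.

The positive coefficients of $2S_2-S_1-S_3$ total $2$, and the negative ones total $-2$. So scale $j$ contributes at most $8\sum_{i\le j+1}2^{i-j}\epsilon_i$ in absolute value. The sum over $j$ is at most $32\sum_i\epsilon_i\le64$.
\end{proof}

\begin{Thm-tight}[Restated]
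For infinitely many $n$ there is an $n$-qubit PEPS $\ket{\Phi_n}$ of bond dimension $2$ on the $\sqrt n\times\sqrt n$ grid $G$ with $\qcomm_G(\ket{\Phi_n}^{\otimes r})=\Theta(r\,n\log n)$ for all $r\ge1$.
\end{Thm-tight}
\begin{proof}
Take $\ket{\Phi_n}$ from Lemma~\ref{lem:peps}. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, consider a protocol for $\ket\phi^{\otimes r}$ on the coarse grid. Replace its local operations by isometries, with each player keeping the systems that would have been discarded. Then $J$ is initially zero and changes only during transmissions. Since the target is pure, the final state is $\ket\phi^{\otimes r}$ in tensor product with a state of the retained systems. As $J$ is additive and nonnegative, Lemma~\ref{lem:cmi} shows that at least $rJ(\ket\phi)/128$ qubits are sent.

Let $j\le t-4$. Each of the $2^j$ classes of level $j$ is a translate of a square lattice of spacing $2^{j+1}$, so it meets $A^j_p$ for a quarter of the sites $p$. For those $p$ it also meets $C^j_p$, misses $B^j_p$, and has sites outside the three squares. Its GHZ state then contributes exactly $t$ to the conditional mutual information. All other contributions are nonnegative, so
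\[
J(\ket\phi)\ge(t-3)\,tL^2/4 .
\]
By Lemma~\ref{lem:peps}, generating $\ket{\Phi_n}^{\otimes r}$ costs $\Omega(rt^3L^2)=\Omega(rn\log n)$.
\end{proof}

\end{document}
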